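# Cubic Iteration Complexity of an Inertial-Relaxed Three-Term Conjugate Gradient Projection Method on Monotone Affine and Cocoercive Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yin, Huang, Jian and Han proved that their inertial-relaxed three-term conjugate gradient projection method stops after $O(\epsilon^{-4})$ iterations at tolerance $\epsilon$. We ask what this method costs on a linear system. Under their conditions on inertia and relaxation, we show that it stops after $O(R^2\epsilon^{-3})$ iterations on every solvable $L$-Lipschitz monotone affine equation and every solvable $1/L$-cocoercive equation. Here $R$ is the initial distance to the solution set, and the constant does not depend on the dimension. For constant inertia and relaxation and a first trial steplength $\gamma>1/L$, this order is attained by linear systems in four unknowns. For $\gamma<1/L$ the bound improves to $O(R^2\epsilon^{-2})$. Under an additional error bound it improves to $O(\epsilon^{-1}\ln(1/\epsilon))$ for any $\gamma$. The cubic and logarithmic upper bounds apply to sparse signal restoration with a sensing matrix of norm at most one.

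*Mathematics subject classification:* 65K10, 65H10, 90C60.

*Key words:* Inertial-relaxed technique, Gradient-type projection method, Adaptive line search, Iteration complexity, Lower bound.

## 1. Introduction

This paper concerns the system of equations

$$F(x)=0,\tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is monotone and $L$-Lipschitz. We study affine mappings and $1/L$-cocoercive mappings, the latter being defined by

$$\|F(x)-F(y)\|^2\le L\,(F(x)-F(y))^\top(x-y),\quad\forall\,x,y\in\mathbb R^n.\tag{1.2}$$

Neither class contains the other. The first includes bilinear saddle point problems, and the second includes gradients of smooth convex functions.

Gradient-type projection methods for (1.1) descend from the hyperplane projection scheme of Solodov and Svaiter [12]. A line search finds a point $z_k$ at which $F$ defines a hyperplane separating the iterate from the solutions, and the iterate is moved towards that hyperplane. Zhang and Zhou [15] combined this scheme with a spectral gradient direction. Li and Li [9] used conjugate gradient directions and a line search weighted by $\|F(z_k)\|$. Later variants truncate this weight from above [10], or from both sides, as in [5, 7]. Upper complexity bounds for related inertial methods appear in [6, 8].

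The work closest to ours is that of Yin, Huang, Jian and Han [14]. Their method, IRTTCGPMN, combines a three-term direction, the line search of [10] and the inertial-relaxed technique of [2]. For locally Lipschitz pseudo-monotone mappings they obtained the residual rate $O(k^{-1/4})$, and hence the complexity $O(\epsilon^{-4})$. We know of no better published bound for this method on either of our classes.

By comparison, the extragradient method with a small fixed steplength has worst-case order $\epsilon^{-2}$ on monotone affine equations [4]. This suggests a question: *what is the worst-case order of IRTTCGPMN on a linear system?* The answer lies strictly between these two orders. Our contributions are as follows, with all upper bounds under the parameter conditions of [14].

- On monotone affine and on cocoercive equations, the method stops after $O(R^2\epsilon^{-3})$ iterations (Theorem 4.1). The affine case needs a second Lyapunov function and a property of the direction beyond the sufficient descent and trust region properties.
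- An error bound reduces the complexity on these classes to $O(\epsilon^{-1}\ln(1/\epsilon))$ (Theorem 4.2).
- For constant inertia and relaxation and $\gamma L>1$, the cubic order is attained by $4\times4$ linear systems belonging to both classes (Theorem 4.3). For the parameters used in the experiments of [14], it suffices that the initial residual lie in a fixed open cone.

Table 1.1: Iteration bounds for IRTTCGPMN.

| Mapping | Upper bound | Lower bound (constant $\alpha_k,\rho_k$) | Source |
|---|---|---|---|
| Pseudo-monotone, locally Lipschitz | $O(\epsilon^{-4})$ | not considered | [14] |
| Monotone affine or cocoercive | $O(R^2\epsilon^{-3})$ | $\Omega(R^2\epsilon^{-3})$ if $\gamma L>1$ | Theorems 4.1, 4.3 |
| The same, with a fixed error bound | $O(\epsilon^{-1}\ln(1/\epsilon))$ | see Remark 4.2 | Theorem 4.2 |
| Monotone, $\gamma L<1$ | $O(R^2\epsilon^{-2})$ | not considered | Proposition 4.1 |

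Section 2 recalls the algorithm, and Section 3 collects convergence estimates. Section 4 proves the upper and lower bounds. Section 5 treats sparse signal restoration, and Section 6 concludes.

## 2. Motivation and Algorithm

We first recall the direction of [14]. For the extrapolated points $w_k$ defined below, put

$$F_k=F(w_k),\quad s_{k-1}=w_k-w_{k-1},\quad y_{k-1}=F_k-F_{k-1},\quad \bar y_{k-1}=y_{k-1}+\|F_k\|s_{k-1}.$$

In [14] the last term carries a further factor, which equals one for monotone $F$. Set $d_0=-F_0$ and

$$d_k=-F_k+\beta_kd_{k-1}+\theta_k\bar y_{k-1},\quad k\ge1,\tag{2.1}$$

where

$$\beta_k=\frac{F_k^\top\bar y_{k-1}}{\varpi_k}-\frac{\|\bar y_{k-1}\|^2F_k^\top d_{k-1}}{\varpi_k^2},\qquad \theta_k=t_k\frac{F_k^\top d_{k-1}}{\varpi_k},$$

$$\varpi_k=\max\{\|F_{k-1}\|^2,\ \mu\|d_{k-1}\|\|\bar y_{k-1}\|,\ d_{k-1}^\top\bar y_{k-1}\},$$

$$t_k=\min\Big\{\bar t,\ \max\Big\{0,\,1-\frac{y_{k-1}^\top s_{k-1}}{\|y_{k-1}\|^2}\Big\}\Big\}.$$

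If $y_{k-1}=0$, any $t_k\in[0,\bar t]$ may be used.

**Algorithm 2.1 (IRTTCGPMN [14]).**

**Step 0.** Choose $x_0$, positive numbers $\gamma,\sigma,\nu,\hat\eta,\mu$, and $\tau\in(0,1)$, $\alpha,\bar t\in[0,1)$, $0<\underline\rho\le\overline\rho<2$. Put $x_{-1}=x_0$ and $k=0$.

**Step 1.** With $\alpha_k\in[0,\alpha]$, put $w_k=x_k+\alpha_k(x_k-x_{k-1})$.

**Step 2.** Form $d_k$ by (2.1).

**Step 3.** Let $\eta_k$ be the largest of $\gamma,\gamma\tau,\gamma\tau^2,\dots$ for which $z_k=w_k+\eta_kd_k$ and $G_k=F(z_k)$ satisfy

$$-G_k^\top d_k\ge\sigma\eta_k\min\{\nu,\hat\eta\|G_k\|\}\,\|d_k\|^2.\tag{2.2}$$

**Step 4.** With $\rho_k\in[\underline\rho,\overline\rho]$, put

$$x_{k+1}=w_k-\rho_k\xi_kG_k,\qquad \xi_k=G_k^\top(w_k-z_k)/\|G_k\|^2.$$

Increase $k$ by one and return to Step 1.

The method stops as soon as one of the four *tested quantities* $\|F(x_k)\|$, $\|F_k\|$, $\|d_k\|$, $\|G_k\|$ is at most $\epsilon$. We write $N(\epsilon)$ for the index $k$ at which this happens. The iterates do not otherwise depend on $\epsilon$, so we study the run with tolerance zero. Sums extend over its completed iterations.

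Let $\Delta_k=\xi_k\|G_k\|$ be the distance from $w_k$ to the separating hyperplane. For small residuals, (2.2) guarantees only a distance of order $\|F_k\|^2$. The fourth power in [14] comes from the summability of $\Delta_k^2$. We shall prove that $\Delta_k\|G_k\|$ is also summable on our two classes, which gives a third power.

For the lower bound we combine a fast and a slow rotation whose contributions to $G_k^\top d_k$ nearly cancel. The iteration maintains this cancellation, so that (2.2) keeps accepting steps that make very little progress.

## 3. Convergence Estimates

**Assumption 3.1.** The mapping $F$ is monotone and $L$-Lipschitz, and the solution set $\mathcal S$ of (1.1) is nonempty.

**Assumption 3.2.** The sequence $\{\alpha_k\}$ is nondecreasing, and $\overline\rho<2(1-\alpha)^2/(2\alpha^2-\alpha+1)$.

Assumption 3.2 restates conditions (3.22)–(3.23) of [14]. Throughout, $c$ and $C$ denote positive constants that depend only on $L$ and the parameters of the method. They do not depend on $n$ or $x_0$, and they may change from line to line.

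The first lemma includes a bound on $e_k:=d_k+F_k$, in the spirit of Property (∗) of Gilbert and Nocedal [3]. We put $s_{-1}=0$.

**Lemma 3.1.** *Under Assumption 3.1,*

$$c\|F_k\|\le\|d_k\|\le C\|F_k\|,\qquad c\le\eta_k\le\gamma,\qquad\|G_k\|\le C\|F_k\|,\tag{3.1}$$

$$\xi_k\|G_k\|^2\ge c\|F_k\|^2\min\{1,\|G_k\|\},\tag{3.2}$$

$$\|e_k\|\le C(\|s_{k-1}\|+\Delta_k).\tag{3.3}$$

*Proof.* Put $c_1=1-(1+\bar t)^2/4$ and $c_2=1+(1+\bar t)/\mu+1/\mu^2$. By [14, Lemma 3.1], we have $F_k^\top d_k\le-c_1\|F_k\|^2$ and $\|d_k\|\le c_2\|F_k\|$. A rejected steplength $\eta$ therefore satisfies $c_1\|F_k\|^2<(L+\sigma\nu)\eta\|d_k\|^2$. These facts and $\|G_k-F_k\|\le L\gamma\|d_k\|$ give (3.1). Multiplying (2.2) by $\eta_k$ gives (3.2).

If $\|F_k\|\ge1$, then (3.1) and (3.2) yield $\Delta_k\ge c\|F_k\|$, and (3.3) follows. Otherwise, for $k\ge1$, we have $\|\bar y_{k-1}\|\le(L+1)\|s_{k-1}\|$. The definition of $\varpi_k$ and the inequality $\|F_k\|\le\|F_{k-1}\|+\|y_{k-1}\|$ give

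$$\|e_k\|\le\Big(2+\frac1\mu\Big)\frac{\|F_k\|\|d_{k-1}\|\|\bar y_{k-1}\|}{\varpi_k}\le\Big(2+\frac1\mu\Big)\Big(c_2\|\bar y_{k-1}\|+\frac{\|y_{k-1}\|}{\mu}\Big).$$

Since $e_0=0$, this proves (3.3). □

With $x_{-2}=x_0$, define $R_j\ge0$ by

$$R_j^2=\operatorname{dist}(x_j,\mathcal S)^2+\|x_j-x_{j-1}\|^2+\|x_{j-1}-x_{j-2}\|^2.$$

The next lemma follows the energy argument of [1, 2] and [14, Theorem 3.3]. It retains a nonnegative term that [14] discards.

**Lemma 3.2.** *Suppose that Assumptions 3.1 and 3.2 hold. Fix $j\ge0$, let $x^*$ be the solution nearest to $x_j$, and put*

$$P_k=G_k^\top(z_k-x^*)\ge0,\qquad E_k=\xi_kP_k+\sum_{i=k-1}^{k+1}\|x_i-x_{i-1}\|^2.$$

*Then $\Delta_k^2+\|e_k\|^2\le CE_k$, and*

$$\sup_{k\ge j-1}\|x_k-x^*\|^2+\sum_{k\ge j}E_k\le CR_j^2.\tag{3.4}$$

*Proof.* The first claim follows from $\rho_k\Delta_k=\|x_{k+1}-w_k\|$ and (3.3).

Translate so that $x^*=0$. Steps 1 and 4 give

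$$\begin{aligned}
\|x_{k+1}\|^2&=\|w_k\|^2-(2/\rho_k-1)\|x_{k+1}-w_k\|^2-2\rho_k\xi_kP_k,\\
\|w_k\|^2&=(1+\alpha_k)\|x_k\|^2-\alpha_k\|x_{k-1}\|^2+\alpha_k(1+\alpha_k)\|x_k-x_{k-1}\|^2,\\
\|x_{k+1}-w_k\|^2&\ge(1-\alpha_k)\|x_{k+1}-x_k\|^2-\alpha_k(1-\alpha_k)\|x_k-x_{k-1}\|^2.
\end{aligned}$$

Put $\chi=2/\overline\rho-1$ and

$$\zeta_k=\|x_k\|^2-\alpha_k\|x_{k-1}\|^2+\alpha_k\big(1+\alpha_k+\chi(1-\alpha_k)\big)\|x_k-x_{k-1}\|^2.$$

Since $\alpha_k\le\alpha_{k+1}\le\alpha$, the three relations imply

$$\zeta_k-\zeta_{k+1}\ge\big[\chi(1-\alpha)^2-\alpha(1+\alpha)\big]\|x_{k+1}-x_k\|^2+2\underline\rho\,\xi_kP_k.\tag{3.5}$$

The bracket is positive by Assumption 3.2. Hence $\|x_k\|^2-\alpha\|x_{k-1}\|^2\le\zeta_j\le CR_j^2$ for $k\ge j$, which bounds the supremum in (3.4). It follows that $\zeta_k\ge-CR_j^2$. Summing (3.5) completes the proof. □

## 4. Iteration-complexity Analysis

### 4.1. Upper bounds

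**Assumption 4.1.** The mapping $F$ is affine or satisfies (1.2).

The following lemma is the main step. In the affine case $P_k$ may vanish while $G_k\ne0$, so the lemma does not follow directly from (3.4).

**Lemma 4.1.** *Under Assumptions 3.1, 3.2 and 4.1,*

$$\sum_{k\ge j}\xi_k\|G_k\|^2\le CR_j^2,\quad\forall\,j\ge0.\tag{4.1}$$

*Proof.* Use the notation of Lemma 3.2, with $x^*=0$. If (1.2) holds, then $\|G_k\|^2\le LP_k$, and (3.4) gives the claim.

Now let $F(x)=Ax$. The matrix $S=(A+A^\top)/2$ is positive semidefinite and $\|S\|\le L$. We proceed in three parts.

(1) *A second Lyapunov function.* For a fixed steplength $\eta$, the appropriate function is $(\|x-\eta Ax\|^2-\|x\|^2)/\eta$. To allow for backtracking, we glue these functions together. Consider the nonnegative quadratic forms

$$Q_1(x)=\|Ax\|^2,\qquad Q_2(x)=x^\top Sx,\qquad Q_3(x)=(Ax)^\top S(Ax).$$

By (3.1), the steplengths lie in a finite set $\mathcal H$ determined by $L$ and the parameters. Their reciprocals differ by at least $3\varsigma$, where $\varsigma=(1/\tau-1)/(3\gamma)$. Put $K=2+2L\gamma^2c_2^2$. Choose $\Psi\in C_c^\infty(\mathbb R^2)$ such that, for each $\eta\in\mathcal H$,

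$$\Psi(s,t)=\eta-2s\quad\text{on a neighborhood of }[0,K]\times[1/\eta-\varsigma,\,1/\eta+\varsigma].$$

Define $V=Q_1\Psi(Q_2/Q_1,Q_3/Q_1)$ where $Q_1>0$, and $V=0$ on $\ker A$.

As a function of $(Q_1,Q_2,Q_3)$, this expression has first derivatives bounded by $C$ and second derivatives bounded by $C/Q_1$. These derivatives vanish unless $Q_2,Q_3\le CQ_1$. Moreover, $\|\nabla Q_i\|^2\le CQ_i$ and $\|\nabla^2Q_i\|\le C$. Thus, outside $\ker A$,

$$|V(x)|\le C\|Ax\|^2,\qquad\|\nabla V(x)\|\le C\|Ax\|,\qquad\|\nabla^2V(x)\|\le C.\tag{4.2}$$

It follows that $V$ is continuously differentiable, with $\nabla V=0$ on $\ker A$. A segment either lies in $\ker A$ or meets it at most once, so $\nabla V$ is $C$-Lipschitz on $\mathbb R^n$.

(2) *One iteration.* We claim that

$$\xi_k\nabla V(w_k)^\top G_k\ge\xi_k\|G_k\|^2-CE_k.\tag{4.3}$$

By (3.1) and (4.2), both $\xi_k|\nabla V(w_k)^\top G_k|$ and $\xi_k\|G_k\|^2$ are at most $C\|F_k\|\Delta_k$. So (4.3) holds whenever $\|F_k\|\Delta_k\le CE_k$. Write $\eta=\eta_k$ and evaluate the $Q_i$ at $w_k$.

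*Case 1: $|Q_3/Q_1-1/\eta|>\varsigma$.* Substitute $d_k=-F_k+e_k$ into

$$\Delta_k\|G_k\|/\eta=-(F_k+\eta Ad_k)^\top d_k.$$

By (3.1), this gives $|Q_1-\eta Q_3|\le C\|F_k\|(\Delta_k+\|e_k\|)$. Hence $\|F_k\|\le C\sqrt{E_k}$, and $\|F_k\|\Delta_k\le CE_k$.

*Case 2: $Q_2>KQ_1$.* Since $P_k=z_k^\top Sz_k$, we have $Q_2\le2P_k+2L\gamma^2c_2^2Q_1$. Therefore $\|F_k\|^2\le P_k$, and

$$\|F_k\|\Delta_k\le C\xi_k\|F_k\|^2\le CE_k.$$

*Case 3: neither of these holds.* Put $T=I-\eta A$. Near $w_k$ we have $V(x)=(\|Tx\|^2-\|x\|^2)/\eta$. We use the identities

$$Tw_k=z_k-\eta e_k,\qquad A^\top z_k=2Sz_k-G_k,\qquad w_k^\top G_k=P_k+\Delta_k\|G_k\|.$$

They yield

$$\nabla V(w_k)^\top G_k=2\|G_k\|^2-4(Sz_k)^\top G_k-2e_k^\top TG_k-\frac2\eta\Delta_k\|G_k\|.$$

Since $\|Sz_k\|^2\le LP_k$, we have $4(Sz_k)^\top G_k\le\|G_k\|^2+4LP_k$. Multiplying by $\xi_k$ gives (4.3).

(3) *Summation.* Write $V_k=V(x_k)$. The Lipschitz continuity of $\nabla V$ gives

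$$V_{k+1}\le V(w_k)-\rho_k\xi_k\nabla V(w_k)^\top G_k+CE_k,\qquad V(w_k)\le V_k+\alpha_k(V_k-V_{k-1})+CE_k.$$

Together with (4.3), these imply

$$\underline\rho\,\xi_k\|G_k\|^2\le V_k-V_{k+1}+\alpha_k(V_k-V_{k-1})+CE_k.$$

By (3.4) and (4.2), $|V_k|\le CR_j^2$ for $k\ge j-1$. Since $\{\alpha_k\}$ is monotone, summation by parts bounds all partial sums of $\sum_{k\ge j}\alpha_k(V_k-V_{k-1})$ by $CR_j^2$. Summing and using (3.4) proves (4.1). □

The cubic bound now follows.

**Theorem 4.1.** *Suppose that Assumptions 3.1, 3.2 and 4.1 hold and $\operatorname{dist}(x_0,\mathcal S)\le R$. Then*

$$N(\epsilon)\le CR^2\epsilon^{-3},\qquad0<\epsilon\le1.$$

*If the run with tolerance zero is infinite, then $\sum_k\|F(z_k)\|^3<\infty$ and $\min_{i\le k}\|F(z_i)\|=o(k^{-1/3})$.*

*Proof.* For $k<N(\epsilon)$, (3.2) gives $\xi_k\|G_k\|^2\ge c\epsilon^3$. Apply (4.1) with $j=0$.

By (3.1), (3.2) and (4.1), the series $\sum_k\min\{\|G_k\|^2,\|G_k\|^3\}$ converges. Hence so does $\sum_k\|G_k\|^3$. Its terms with indices between $k/2$ and $k$ have a sum tending to zero, which gives the last claim. □

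Because (4.1) holds from every index $j$, it can be combined with an error bound.

**Theorem 4.2.** *In the setting of Theorem 4.1, suppose also that $\operatorname{dist}(w_k,\mathcal S)\le\Lambda\|F_k\|$ for all $k$. Then*

$$N(\epsilon)\le C\Big(1+\frac{\Lambda^2}{\epsilon}\Big)\ln\Big(2+\frac R\epsilon\Big),\qquad0<\epsilon\le1.$$

*Proof.* Let $j\le k<N(\epsilon)$. The error bound and (3.2) give

$$R_k^2\le2\Lambda^2\|F_k\|^2+CE_k\le C\Lambda^2\epsilon^{-1}\xi_k\|G_k\|^2+CE_k.$$

By (3.4) and (4.1), $\sum_{j\le k<N(\epsilon)}R_k^2\le JR_j^2$ with $J=C(1+\Lambda^2/\epsilon)$. So within $\lceil2J\rceil$ iterations after $j$, either the method stops or some $R_k^2\le R_j^2/2$. Since $R_0\le R$ and $R_k>\epsilon/L$ before the stop, there are at most $C\ln(2+R/\epsilon)$ such halvings. □

For a short first trial step, Assumption 4.1 is not needed and the order is smaller.

**Proposition 4.1.** *Under Assumptions 3.1 and 3.2, if $\gamma L<1$ and $\operatorname{dist}(x_0,\mathcal S)\le R$, then $N(\epsilon)\le CR^2\epsilon^{-2}$.*

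*Proof.* By (3.1) and Lipschitz continuity,

$$C\Delta_k\|d_k\|\ge-G_k^\top d_k\ge(1-\gamma L)\|d_k\|^2-\|e_k\|\|d_k\|.$$

Thus $\|d_k\|^2\le CE_k$, and (3.4) applies. □

**Remark 4.1.** If the weight in (2.2) is also truncated from below, as in [5, 7], then $\Delta_k\ge c\|F_k\|$. Lemma 3.2 then gives $O(R^2\epsilon^{-2})$ for every $\gamma$. The extra factor $1/\epsilon$ in the lower bound below is therefore caused by the vanishing weight.

### 4.2. A matching lower bound

In this subsection $\alpha_k\equiv\alpha\in[0,1)$, $\rho_k\equiv\rho\in(0,2)$ and $\gamma L>1$. For $\ell\in(1,\gamma L)$, put

$$t_*=\min\{\bar t,\max\{0,1-\gamma/\ell\}\},\qquad\Gamma=1+\frac{\alpha(1+\alpha)}{(1-\alpha)^2}-\frac{2(1+1/\ell)t_*}{1-\alpha}.$$

As a function of $1/\ell$, the product $(1+1/\ell)t_*$ has at most three pieces, each zero or a nonconstant polynomial. So $\Gamma$ has finitely many zeros, and we fix $\ell$ with $\Gamma\ne0$. If $\bar t\le1/4$, then $\Gamma>0$, because $(1-\alpha)\Gamma\ge1-2(1+1/\ell)t_*$. Put

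$$p=\frac{1+\ell}2,\qquad h=\frac{\rho}{1+\ell}\in(0,1),\qquad b=h\ell\sqrt{p^2-p}.$$

The construction has three small positive parameters $\omega_*,\delta,\kappa$, subject to

$$10\delta\le\omega_*,\qquad\kappa^2\le\omega_*\delta.\tag{4.4}$$

Below, $O(\cdot)$, $o(\cdot)$ and $\asymp$ refer to $\omega_*\to0$. They are uniform in $\delta$, $\kappa$, the starting point and the iteration index.

Identify $\mathbb R^4$ with $\mathbb C^2$. Write $x=(u,v)$ and $x_k=(u_k,v_k)$, and use superscripts $u,v$ for the components of other vectors. Define

$$g=\frac{3b^2\Gamma}{2h}\,\delta,\quad q=\sqrt{p^2-p+g},\quad\lambda=p+\mathrm iq,\quad\lambda'=\kappa^2+\mathrm i\kappa\sqrt{1-\kappa^2},$$

$$F(u,v)=\gamma^{-1}(\lambda u,\ \lambda'v).\tag{4.5}$$

Then

$$\lambda(1-\lambda)=g-\mathrm i\ell q,\qquad|\lambda|^2=p\ell+g,\qquad|\lambda'|^2=\operatorname{Re}\lambda'=\kappa^2.$$

For small $\omega_*$, both $|\lambda|^2/\operatorname{Re}\lambda$ and $|\lambda'|^2/\operatorname{Re}\lambda'$ are less than $\gamma L$. So $F$ satisfies (1.2). Its real matrix is normal and nonsingular.

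The balance between the two components is measured by

$$\omega(x)=\ln\frac{\kappa^2(1-\kappa^2)|v|^2}{(p-1)|\lambda|^2|u|^2},\qquad\omega_k=\omega(x_k).$$

For a constant $c_*\in(0,1]$, let

$$\mathcal T=\{x:\ uv\ne0,\ \ \delta\le\omega(x)\le\omega_*,\ \ \kappa|v|\le c_*\delta\}.$$

The next lemma shows that, inside $\mathcal T$, the balance approximately obeys a logistic recursion.

**Lemma 4.2.** *There is $c_*\in(0,1]$ such that the following holds for all sufficiently small $\omega_*$. Put $m=\lceil\omega_*^{-1/2}\rceil$, and suppose that $x_0,\dots,x_k\in\mathcal T$. Then:*

*(i) $\eta_k=\gamma$, and all four tested quantities are at least $\kappa|v_k|/(2\gamma)$.*

*(ii) $0\le\ln(|v_k|/|v_{k+1}|)\le C\kappa^2\omega_k$ and $\omega_{k+1}-\omega_k=O(\omega_k^2)$.*

*(iii) If $k\ge2m$, then*

$$\omega_{k+1}-\omega_k=\frac{b^2\Gamma}{1-\alpha}\,\omega_k(3\delta-\omega_k)+o(\omega_k^2).\tag{4.6}$$

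*Proof.* Using principal logarithms, write

$$\ln(u_k/u_{k-1})=a_k+\mathrm i\varphi_k,\qquad\ln(v_k/v_{k-1})=a_k'+\mathrm i\varphi_k'.$$

Put $M=(b+3)/(1-\alpha)$. For a constant $M'$ fixed in part (3), we prove inductively that

$$0\le\varphi_k\le M\omega_k,\quad|a_k|\le M'\omega_k^2,\quad|\varphi_k'|\le M\kappa\omega_k,\quad0\le-a_k'\le M\kappa^2\omega_k.\tag{4.7}$$

These quantities vanish at $k=0$. Assume (4.7) through index $k$, and assume (4.9) and (4.11) below at earlier indices. Abbreviate $\omega=\omega_k$, $r=|u_k|$ and $w=w_k$. By the definition of $\mathcal T$ and (4.4),

$$\kappa|v_k|\asymp r,\qquad r\le Cc_*\omega,\qquad g=O(\omega),\qquad\kappa^2=o(\omega).$$

Also, $\omega_{k-1}=\omega+O(\omega^2)$.

(1) *Extrapolation and direction.* The expansion

$$\ln(1+\alpha-\alpha e^{-Z})=\alpha Z-\tfrac12\alpha(1+\alpha)Z^2+O(|Z|^3)$$

gives

$$\begin{aligned}
\ln(w^u/u_k)&=\alpha(a_k+\mathrm i\varphi_k)+\tfrac12\alpha(1+\alpha)\varphi_k^2+O(\omega^3),\\
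\ln(w^v/v_k)&=\alpha(a_k'+\mathrm i\varphi_k')+O(\kappa^2\omega^2).
\end{aligned}\tag{4.8}$$

In particular, $\omega(w)=\omega+O(\omega^2)$ and $\|F_k\|\asymp r$.

Let $k\ge1$ and put $\hat\varphi_k=(1+\alpha)\varphi_k-\alpha\varphi_{k-1}$. By (4.11) at index $k-1$,

$$\hat\varphi_k=\alpha^2\varphi_{k-1}+\big((1+\alpha)b+o(1)\big)\omega\asymp\omega.$$

Applying (4.8) at $k$ and $k-1$, we obtain

$$s_{k-1}^u=\big(\mathrm i\hat\varphi_k+O(\omega^2)\big)w^u,\qquad s_{k-1}^v=O(\omega r).$$

Thus $y_{k-1}\ne0$, and

$$\frac{y_{k-1}^\top s_{k-1}}{\|y_{k-1}\|^2}=\gamma\,\frac{p|s_{k-1}^u|^2+\kappa^2|s_{k-1}^v|^2}{|\lambda|^2|s_{k-1}^u|^2+\kappa^2|s_{k-1}^v|^2}=\frac\gamma\ell+o(1).$$

Hence $t_k=t_*+o(1)$. Furthermore,

$$\gamma\bar y_{k-1}=(\mathrm i\hat\varphi_k\lambda w^u,\,0)+o(\omega r),$$

and the leading term is orthogonal to $F_k$. By (4.9) at index $k-1$, we have $d_{k-1}=-F_k+O(\omega r)$. It follows that $\varpi_k=\|F_{k-1}\|^2$, $\beta_k=o(\omega)$ and $\theta_k=-t_*+o(1)$. With $\psi=t_*\hat\varphi_k$, we conclude that

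$$-\gamma d_k=\big(\lambda(1+\mathrm i\psi)w^u,\ \lambda'w^v\big)+o(\omega r).\tag{4.9}$$

This also holds for $k=0$, with $\hat\varphi_0=0$.

(2) *The line search.* At the first trial point $z=w+\gamma d_k$,

$$\gamma F(z)^u=\big(g-\mathrm i\ell q-\mathrm i\lambda^2\psi+o(\omega)\big)w^u,\qquad\gamma F(z)^v=\lambda'\big(1-\lambda'+o(\kappa\omega)\big)w^v.\tag{4.10}$$

The correction $\psi$ has no first-order effect on the line search, because

$$\operatorname{Re}\big[(1-\lambda(1+\mathrm i\psi))(1-\mathrm i\psi)\big]=1-p-p\psi^2.$$

Put $W=(p-1)|\lambda|^2|w^u|^2$, so that $W=(\ell q^2+o(1))r^2$. From (4.9) and (4.10),

$$\begin{aligned}
\gamma F(z)^\top(w-z)&=\kappa^2(1-\kappa^2)|w^v|^2-W+o(\omega r^2)=(1+o(1))\,\omega W,\\
\gamma^2\|F(z)\|^2&=(1+\ell+o(1))\,W.
\end{aligned}$$

At $z$, the left side of (2.2) is therefore at least $c\omega r^2$. The right side is at most $Cr^3\le Cc_*\omega r^2$. These constants come from the leading terms and do not depend on $c_*$ or $M'$. We fix $c_*$ small enough that the trial is accepted.

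Then $\eta_k=\gamma$ and $\rho\xi_k/\gamma=(h+o(1))\omega$. The $v$-components of $F(x_k)$, $F_k$, $d_k$ and $G_k$ all have modulus $(1+o(1))\kappa|v_k|/\gamma$. This proves (i).

(3) *The update.* Insert (4.10) into Step 4, take logarithms and add (4.8). We use

$$h\ell q=b+o(1),\qquad\operatorname{Re}(\mathrm i\lambda^2)=-(1+\ell)q,\qquad\operatorname{Re}\big(\lambda'(1-\lambda')\big)=(2+o(1))\kappa^2.$$

The result is

$$\begin{aligned}
\varphi_{k+1}&=\alpha\varphi_k+(b+o(1))\omega,\\
a_{k+1}&=\alpha a_k+f_k+o(\omega^2),\\
\varphi_{k+1}'&=\alpha\varphi_k'-(h+o(1))\kappa\omega,\\
a_{k+1}'&=\alpha a_k'-(2h+o(1))\kappa^2\omega,
\end{aligned}\tag{4.11}$$

where

$$f_k=\tfrac12\alpha(1+\alpha)\varphi_k^2+\tfrac12b^2\omega^2-(1+1/\ell)\,t_*b\,\hat\varphi_k\omega-hg\omega.$$

We have $|f_k|\le C_0\omega^2$ with $C_0$ independent of $M'$. Set $M'=(C_0+1)/(1-\alpha)$. By (4.11),

$$\omega_{k+1}-\omega_k=2a_{k+1}'-2a_{k+1}=O(\omega^2).$$

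Since $\alpha M+\max\{b,2\}<M$ and $\alpha M'+C_0<M'$, the bounds (4.7) hold at $k+1$ once $\omega_*$ is small. This closes the induction and proves (ii).

(4) *The logistic recursion.* We have $m\to\infty$ and $m\omega_*\to0$. By (ii), the balance changes only by a factor $1+o(1)$ over $2m+1$ consecutive iterations. Unrolling the first line of (4.11) for $m$ steps shows that, for $k>m$, both $\varphi_k$ and $\hat\varphi_k$ equal $(b/(1-\alpha)+o(1))\omega_k$. By the definitions of $\Gamma$ and $g$,

$$f_k=\tfrac12b^2\Gamma\,\omega_k(\omega_k-3\delta)+o(\omega_k^2),\qquad k>m.$$

For $k\ge2m$, unrolling the second line of (4.11) for $m$ steps gives $(1-\alpha)a_{k+1}=f_k+o(\omega_k^2)$. Since $a_{k+1}'=o(\omega_k^2)$, (4.6) follows. □

We can now prove that the order in Theorem 4.1 is attained.

**Theorem 4.3.** *Let $\alpha_k\equiv\alpha\in[0,1)$, $\rho_k\equiv\rho\in(0,2)$ and $\gamma L>1$. There is $c>0$ with the following property. For all $R>0$ and $0<\epsilon\le c\min\{1,R^2\}$, there are a nonsingular normal matrix $A\in\mathbb R^{4\times4}$ and a point $x_0$ with $\|x_0\|\le R$ such that $F(x)=Ax$ satisfies (1.2) and*

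$$N(\epsilon)\ge cR^2\epsilon^{-3}.$$

*If $\bar t\le1/4$, there is a nonempty open cone $\mathcal K\subset\mathbb R^4$, independent of $R$ and $\epsilon$, such that this bound holds for every $x_0$ with $R/2\le\|x_0\|\le R$ and $Ax_0\in\mathcal K$.*

*Proof.* Fix $\omega_*$ small enough for Lemma 4.2 and for the following two consequences of it, both valid while the iterates remain in $\mathcal T$:

(a) The balance changes by at most one percent over any $2m$ or fewer iterations.

(b) If $k\ge2m$ and $|\omega_k-3\delta|\ge\omega_k/7$, then $\omega_{k+1}-\omega_k$ has the sign of $\Gamma(3\delta-\omega_k)$ and modulus at least $c\omega_k^2$.

Take $F$ from (4.5) with

$$\kappa=32\gamma\epsilon/R,\qquad\delta=32\gamma\epsilon/c_*.$$

The restriction on $\epsilon$ ensures (4.4). We use starting points with $R/4\le|v_0|\le R$. Then $\kappa|v_0|\le c_*\delta$, and this inequality persists by Lemma 4.2(ii). So the iterates can leave $\mathcal T$ only through the bounds on $\omega_k$.

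(1) *The case $\Gamma>0$.* Define

$$\mathcal K=\Big\{(f^u,f^v):\ \frac{\omega_*}4<\ln\frac{|f^v|^2}{(p-1)|f^u|^2}<\frac{\omega_*}2\Big\}.$$

Let $F(x_0)\in\mathcal K$ and $R/2\le\|x_0\|\le R$. If the constant restricting $\epsilon$ is small, then $2\delta\le\omega_0\le\omega_*/2$. Also $|v_0|\ge R/4$, because $|u_0|=O(\kappa|v_0|)$.

By (a), the first $2m$ iterations stay in $\mathcal T$. Afterwards, (b) shows that $\omega_k$ increases when $\omega_k\le2\delta$, and that $\omega_{k+1}\le\omega_k-c\omega_k^2$ when $\omega_k\ge4\delta$. Together with (a), this keeps all iterates in $\mathcal T$ and gives

$$\omega_k\le\max\{5\delta,\ C/(k+1)\}.\tag{4.12}$$

(2) *The case $\Gamma<0$.* The value $3\delta$ now repels, and we use a standard shooting argument. Fix $v_0=R/2$ and vary $u_0>0$ so that $\omega_0$ ranges over $I=[2\delta,4\delta]$. These starting points satisfy $\|x_0\|\le R$. Let $I_-$ and $I_+$ be the sets of $\omega_0\in I$ for which $\omega_k$ first leaves $[3\delta/2,9\delta/2]$ downwards and upwards, respectively.

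Up to and including its first exit, a run has $\omega_k\in(\delta,5\delta)$, and the exit occurs after index $2m$. Along such a finite run $\eta_k=\gamma$ and $y_{k-1}\ne0$, so its iterates depend continuously on $\omega_0$. By (b), a run that has exited keeps moving away from $3\delta$ while it remains in $\mathcal T$. A nearby run therefore exits on the same side. Hence $I_-$ and $I_+$ are disjoint and relatively open in $I$.

By (a) and (b), $2\delta\notin I_+$ and $4\delta\notin I_-$. Since $I$ is connected, $I\ne I_-\cup I_+$. Some run therefore never exits. It stays in $\mathcal T$ and satisfies (4.12).

(3) *Counting iterations.* In either case, Lemma 4.2(ii) and (4.12) give

$$\ln\frac{|v_0|}{|v_k|}\le C\kappa^2\big(k\delta+\ln(1/\delta)\big).$$

Since $\kappa^2\le\delta$ and $\delta$ is small, the right side is at most $\ln2$ for all $k\le c/(\kappa^2\delta)$. For these $k$ we have $|v_k|\ge R/8$. By Lemma 4.2(i), every tested quantity is then at least $\kappa R/(16\gamma)=2\epsilon$. Thus $N(\epsilon)\ge c/(\kappa^2\delta)$, which is a constant multiple of $R^2\epsilon^{-3}$. □

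**Corollary 4.1.** *Let $\alpha_k$ and $\rho_k$ be constant and satisfy Assumption 3.2. Let $\gamma L>1$, $n\ge4$ and $0<\epsilon\le c\min\{1,R^2\}$. Over starting points within distance $R$ of a solution, the worst-case value of $N(\epsilon)$ is $\Theta(R^2\epsilon^{-3})$. This holds both for $L$-Lipschitz monotone affine mappings and for $1/L$-cocoercive mappings on $\mathbb R^n$.*

*Proof.* Combine Theorems 4.1 and 4.3, extending the matrix by zeros if $n>4$. □

**Remark 4.2.** (i) The benchmark experiments in [14] use constant inertia and relaxation, $\gamma=1$ and $\bar t=0.2$. The open-cone statement therefore covers those parameters for every $L>1$.

(ii) The matrix in Theorem 4.3 has error bound constant $\Lambda=\|A^{-1}\|=R/(32\epsilon)$, so the lower bound reads $N(\epsilon)\ge c\Lambda^2/\epsilon$. For the parameters of Corollary 4.1, Theorem 4.2 is thus sharp up to its logarithm when $\epsilon$ is small, $\Lambda^2\epsilon\ge C$ and $R\ge32\Lambda\epsilon$. We do not claim that it is sharp for fixed $\Lambda$ as $\epsilon\to0$.

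## 5. Sparse Signal Restoration

The application in [14] is the minimization of $\frac12\|Bs-f\|^2+\varrho\|s\|_1$ over $s\in\mathbb R^n$, with $\varrho>0$. Following [13], splitting $s$ into its positive and negative parts leads to the solvable equation

$$F(x)=\min\{x,\ Hx+\hat c\}=0,\qquad x\in\mathbb R^{2n},\tag{5.1}$$

where $H=[B,-B]^\top[B,-B]$ and $\hat c=\varrho\mathbf 1-[B,-B]^\top f$. The experiments in [14] use matrices with orthonormal rows, for which $\|B\|=1$.

**Corollary 5.1.** *Suppose that $\|B\|\le1$, Assumption 3.2 holds and $\operatorname{dist}(x_0,\mathcal S)\le R$. Then Algorithm 2.1 applied to (5.1) satisfies $N(\epsilon)\le CR^2\epsilon^{-3}$ for $0<\epsilon\le1$, where $C$ depends only on the parameters of the method. For each fixed instance and starting point, $N(\epsilon)=O(\epsilon^{-1}\ln(1/\epsilon))$ as $\epsilon\to0$.*

*Proof.* We have $0\preceq H\preceq2I$, so $x-F(x)=\max\{0,(I-H)x-\hat c\}$ is nonexpansive. This is equivalent to (1.2) with $L=2$, and Theorem 4.1 applies.

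The mapping $F$ is piecewise affine. By Robinson's theorem [11], there are $\Lambda_0,r_0>0$ such that $\operatorname{dist}(x,\mathcal S)\le\Lambda_0\|F(x)\|$ whenever $\|F(x)\|\le r_0$. The sequence $\{w_k\}$ is bounded by (3.4), so the same inequality holds at every $w_k$ with a larger constant. Theorem 4.2 completes the proof. □

## 6. Conclusions

Under the parameter conditions of [14], IRTTCGPMN stops after $O(R^2\epsilon^{-3})$ iterations on monotone affine and on cocoercive equations. For constant inertia and relaxation and $\gamma L>1$, this order is exact, already for linear systems in four unknowns. Taking $\gamma L<1$, or bounding the line search weight away from zero, gives $O(R^2\epsilon^{-2})$.

Our improved bounds for general $\gamma$ use the stopping test at $z_k$, which is part of the algorithm; they do not improve the rate of $\|F(w_k)\|$ taken alone. The matrices in the lower bound depend on $\epsilon$ and $R$, so we have not shown that $o(k^{-1/3})$ is the best rate for a fixed mapping. Nor have we determined the exact order for $\gamma L=1$ or within the family (5.1).

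## References

[1] F. Alvarez and H. Attouch, An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping, *Set-Valued Anal.*, **9** (2001), 3–11.

[2] M.M. Alves, J. Eckstein, M. Geremia, and J.G. Melo, Relative-error inertial-relaxed inexact versions of Douglas-Rachford and ADMM splitting algorithms, *Comput. Optim. Appl.*, **75** (2020), 389–422.

[3] J.C. Gilbert and J. Nocedal, Global convergence properties of conjugate gradient methods for optimization, *SIAM J. Optim.*, **2** (1992), 21–42.

[4] N. Golowich, S. Pattathil, C. Daskalakis, and A. Ozdaglar, Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems, in: *Conference on Learning Theory*, 2020.

[5] K. Hamiss, M. Alshahrani, and M.N. Syed, Spectral conjugate gradient projection methods for large-scale monotone equations without Lipschitz continuity, arXiv:2605.15570, 2026.

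[6] A.H. Ibrahim and S. Al-Homidan, Two-step inertial derivative-free projection method for solving nonlinear equations with application, *J. Comput. Appl. Math.*, (2024), 116071.

[7] J. Jin, H. Wang, and K. Deng, Anderson acceleration of derivative-free projection methods for constrained monotone nonlinear equations, arXiv:2403.14924, 2024.

[8] M. Kimiaei, A.H. Ibrahim, and S. Ghaderi, A subspace inertial method for derivative-free nonlinear monotone equations, Optimization Online, 2023.

[9] Q. Li and D. Li, A class of derivative-free methods for large-scale nonlinear monotone equations, *IMA J. Numer. Anal.*, **31** (2011), 1625–1635.

[10] P. Liu, H. Shao, Y. Wang, and X. Wu, A three-term CGPM-based algorithm without Lipschitz continuity for constrained nonlinear monotone equations with applications, *Appl. Numer. Math.*, **175** (2022), 98–107.

[11] S.M. Robinson, Some continuity properties of polyhedral multifunctions, *Math. Program. Study*, **14** (1981), 206–214.

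[12] M.V. Solodov and B.F. Svaiter, A globally convergent inexact Newton method for systems of monotone equations, in: *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, Springer, 355–369, 1998.

[13] Y. Xiao, Q. Wang, and Q. Hu, Non-smooth equations based method for $\ell_1$-norm problems with applications to compressed sensing, *Nonlinear Anal.*, **74** (2011), 3570–3577.

[14] J. Yin, Q. Huang, J. Jian, and D. Han, An inertial-relaxed three-term conjugate gradient projection method for large-scale unconstrained nonlinear pseudo-monotone equations with applications, *J. Comput. Math.*, (2025), doi:10.4208/jcm.2503-m2024-0175.

[15] L. Zhang and W. Zhou, Spectral gradient projection method for solving nonlinear monotone equations, *J. Comput. Appl. Math.*, **196** (2006), 478–484.
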